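\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}_p}
\newcommand{\cH}{\mathcal{H}_p(s)}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionprime}{Assumption 2$'$}

\title{Exact Rates of Functional Stochastic Gradient Descent\\ without Full Support}
\author{Claude}
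\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional stochastic gradient descent fits an additive model by running SGD, with learning rate $A/i$, on a growing number of basis coefficients. When the covariate density is bounded away from zero, one constant $A$ gives the minimax rate at every smoothness level $s$. Simulations have suggested that this condition on the density can be dropped. This paper finds the exact convergence exponent, for the trigonometric basis, when the support has gaps. Each edge of the support creates a slowly decaying error, whose exponent is the lowest eigenvalue of an explicit diagonal-plus-Toeplitz matrix. The method is minimax optimal when $A$ exceeds a critical value $A_*(s)$, and below that value it is polynomially slower for every regression function. We show that $A_*(s)=\exp(2\pi s+O(\sqrt s))$, so no constant works for all $s$. When the density is positive almost everywhere but not bounded away from zero, no constant gives any polynomial rate.
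\end{abstract}

\section{Introduction}

Consider a stream of independent observations $(\bX_i,Y_i)\in[0,1]^p\times\RR$ from the additive regression model
\begin{equation}\label{model}
Y_i=f(\bX_i)+\varepsilon_i,\qquad f(\bx)=\alpha+\sum_{k=1}^p f_k\big(x^{(k)}\big).
\end{equation}
If the components have smoothness $s$ and $p$ is fixed, the minimax mean squared error (MSE) after $n$ observations has order $n^{-2s/(2s+1)}$ \citep{stone}. We ask when a simple online method attains this rate if parts of $[0,1]^p$ receive no data.

\subsection{Stochastic Gradient Descent on a Growing Basis}

\citet{zs} introduced Sieve-SGD, which combines a growing basis expansion with a separate learning rate for each coefficient and with Polyak averaging. \citet{ck} showed that the last two ingredients can be removed. Their \emph{functional SGD} (F-SGD) uses the learning rate $A/i$ and about $i^{1/(2s+1)}$ basis functions per component at step $i$. It satisfies an oracle inequality with the minimax rate if the covariate density lies between constants $C_1>0$ and $C_2$, and $A\ge 2/C_1$. This condition on $A$ does not involve $s$, which is the starting point of their proposal for adapting to unknown smoothness.

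\subsection{Covariates without Full Support}

Both papers observe good numerical performance when the support is smaller than the domain, and suggest that the lower bound on the density may be an artifact of the proofs. Without that bound, \citet[Theorem 4.6]{ck} prove the rate $n^{-(2s-1)/(8(6s+1))}$ for a different learning rate. At $s=2$ the exponent is $3/104$, whereas their simulations with the learning rate $A/i$ show $4/5$. Later work on growing-basis SGD keeps a lower bound on the density \citep{zhan} or on the Gram matrices \citep{chlz}.

The simulations are puzzling. The learning rates sum to about $A\log n$, so a direction with Gram eigenvalue $\mu$ contracts only by $n^{-A\mu}$. For the trigonometric basis on a subinterval, the Gram matrix is the prolate matrix of \citet{slepian}, whose eigenvalues spread over all scales down to exponentially small ones. This reasoning gives no polynomial rate. We show that the growth of the basis supplies the missing contraction, and we compute how much it supplies.

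\subsection{Contributions}

We study F-SGD as proposed, with the trigonometric basis, fixed $p$, and possibly dependent covariates.
\begin{itemize}
\item For supports with gaps, we prove matching upper and lower bounds on the convergence exponent for every $A>0$ and $s>0$. The lower bounds hold for each regression function, including $f=0$. Above a critical value $A_*(s)$, the fixed-dimension oracle inequality of \citet{ck} holds in its original form.
\item We show that $A_*(s)=\exp(2\pi s+O(\sqrt s))$. Thus a single gap rules out choosing $A$ independently of $s$. For fixed $A$, the convergence exponent tends to zero as $s\to\infty$.
\item For densities that approach zero without leaving a gap, we show that no $A$ gives a polynomial rate.
\item We settle the two designs that \citet{ck} simulate outside their assumptions. In one, F-SGD is minimax optimal with their parameters. In the other, it has no polynomial rate.
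\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:pre} states the assumptions. Section~\ref{sec:edge} recalls F-SGD and defines the edge exponent. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:exp} applies them to the two simulated designs. Section~\ref{sec:disc} discusses what remains open. All proofs are in Section~\ref{sec:proofs}.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_{\bX})$, and add a subscript $2$ for Lebesgue measure. For sequences, $|c|$, $|c|_\infty$ and $c\cdot c'$ are the $\ell^2$ norm, supremum norm and inner product. The imaginary unit is $\ii$. Constants $C$, and those implicit in $O$, $\lesssim$ and $\asymp$, may depend on $P_{\bX}$, $p$, $s$ and the tuning constants. In lower bounds they may also depend on the noise level. They do not depend on $f$ unless $f$ has been fixed.

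\section{Preliminaries}\label{sec:pre}

\subsection{Function Spaces}

Let $\psi_{2j-1}(x)=\sqrt2\sin(2\pi jx)$ and $\psi_{2j}(x)=\sqrt2\cos(2\pi jx)$ for $j\ge1$. Let $\cF$ consist of the functions $g=\tau+\sum_k g_k(x^{(k)})$ with $\tau\in\RR$, $g_k\in L^2[0,1]$ and $\int g_k=0$. The subspace $\cH$ is defined by
\[
\|g_k\|_s^2=\sum_{j\ge1}j^{2s}\langle g_k,\psi_j\rangle_2^2<\infty,\qquad k=1,\dots,p.
\]
Let $V_J$ be the span of $1$ and $\psi_j(x^{(k)})$ for $j\le J$ and $k\le p$. Let $P_J$ be the Lebesgue-orthogonal projection onto $V_J$.

\subsection{Assumptions}

Write $q_k$ for the density of $X^{(k)}$.

\begin{assumption}\label{a1}
The observations are i.i.d.\ and follow \eqref{model} with $f\in\cF$. Almost surely, $\EE[\varepsilon\mid\bX]=0$ and $0<\sigma_0^2\le\EE[\varepsilon^2\mid\bX]\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{a2}
The vector $\bX$ has a density $q$ that is Lipschitz and strictly positive on $S=S_1\times\dots\times S_p$ and zero elsewhere. Each $S_k$ is either $[0,1]$ or a finite union of disjoint closed intervals of positive length in $[0,1)$. At least one $S_k$ is of the second kind.
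\end{assumption}

\begin{assumptionprime}
The densities $q_1,\dots,q_p$ are bounded, at least one has essential infimum zero, and $\{u\in\cF:\|u\|=0\}$ is finite-dimensional.
\end{assumptionprime}

The constant $\sigma_0$ is used only for lower bounds. Assumption~\ref{a2} describes a support with gaps. The gaps do not lower the minimax rate, since the usual lower bound can be built from bumps in one interval of $S_1$. Assumption~2$'$ covers every bounded joint density that is positive almost everywhere and has a marginal that is not bounded away from zero.

Under Assumption~\ref{a2}, an \emph{edge} is an endpoint $y$ of one of the intervals that form some $S_k\ne[0,1]$, regarded together with its coordinate $k$. Define the bounded positive semidefinite operator $H$ on $(\cF,\|\cdot\|_2)$ by $\langle Hu,v\rangle_2=\langle u,v\rangle$. The design enters our exponents only through
\[
m=\min_{\text{edges }y}q_k(y),\qquad \lambda=\inf\big(\operatorname{spec}(H)\setminus\{0\}\big).
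\]
Lemma~\ref{lem:edge} shows that $\lambda>0$. When $p=1$, we have $\lambda=\min_Sq$.

\section{Functional Stochastic Gradient Descent near an Edge}\label{sec:edge}

F-SGD starts at $\hat f_0=0$ and sets
\begin{equation}\label{fsgd}
\hat f_i=\hat f_{i-1}+\gamma_i\big(Y_i-\hat f_{i-1}(\bX_i)\big)\cK_i,\qquad
\cK_i(\bx)=1+\sum_{k=1}^p\sum_{j=1}^{J_i}\psi_j\big(X_i^{(k)}\big)\psi_j\big(x^{(k)}\big).
\end{equation}
We use the schedule of \citet[Theorem 4.5]{ck}, with arbitrary $A,B,s>0$:
\begin{equation}\label{sched}
\gamma_i=\frac Ai,\qquad J_i=\lfloor Bi^\beta\rfloor,\qquad \beta=\frac1{2s+1}.
\end{equation}
Put $a=(2s+1)A$ and $e_n=\EE\|\hat f_n-f\|^2$.

Define two matrices indexed by $r,l=0,1,2,\dots$:
\[
N_{rl}=\Big(r+\frac12\Big)\one\{r=l\},\qquad
T_{rl}=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{\ii(r-l)\varphi}\,d\varphi=\frac{\sin(\pi(r-l)/2)}{\pi(r-l)},
\]
where $T_{rr}=1/2$. On $\ell^2$ we have $0\le T\le I$, and $N$ has compact inverse. Hence $N+bT$ has a lowest eigenvalue for each $b\ge0$. We call it the \emph{edge exponent}:
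\begin{equation}\label{nu}
\nu(b)=\min_{|c|=1}\;c\cdot(N+bT)c .
\end{equation}

Here is an informal explanation of its role. Let $p=1$, and consider an edge $y$ where the density jumps from $0$ to $m$. If $\rho$ is the current cutoff frequency, the mean error $u$ approximately solves $\partial u/\partial\log\rho=-aP_J(qu)$. Now follow the rescaled Taylor coefficients $c_r=\rho^{-r-1/2}u^{(r)}(y)$. Increasing $\rho$ contracts them through $N$, and the truncated gradient turns out to act on them through $mT$. They therefore obey an approximately closed and \emph{symmetric} system,
\[
\frac{\partial c}{\partial\log\rho}\approx-(N+amT)c .
\]
So the error near the edge should decay like $J^{-\nu(am)}$, while the error in the interior decays like $J^{-a\lambda}$.

\section{Main Results}\label{sec:main}

\subsection{Oracle Inequality and Matching Lower Bounds}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. Run F-SGD with the schedule \eqref{sched}, and let
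\[
\theta=\min\{a\lambda,\ \nu(am)\}.
\]
\begin{enumerate}
\item[(i)] If $\theta>s$, then for all $n\ge1$,
\[
e_n\le C\inf_{g\in\cH}\bigg\{\|g-f\|^2+\Big(\sigma^2+\|f\|^2+\sum_{k=1}^p\|g_k\|_s^2\Big)n^{-\frac{2s}{2s+1}}\bigg\}.
\]
For each fixed $f\in\cH$, we have $e_n\asymp n^{-2s/(2s+1)}$ as $n\to\infty$.
\item[(ii)] If $\theta\le s$, then for each fixed $f\in\cH$,
\[
e_n=n^{-\frac{2\theta}{2s+1}+o(1)} .
\]
If in addition $\nu(am)<\min\{s,a\lambda\}$, then $e_n\asymp n^{-2\nu(am)/(2s+1)}$.
\end{enumerate}
\end{theorem}

The proof groups the iterations into blocks, in each of which one new frequency enters. A contour integral shows that one block acts on the Taylor coefficients at an edge as described in Section~\ref{sec:edge}, with an error that is summable over blocks. This gives two coupled recursions, one for these coefficients and one for the prediction error. For the lower bounds, we follow the noise of a single observation along the slowest mode.

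The next theorem shows that the edge exponent grows very slowly with the learning rate.

\begin{theorem}\label{thm:nu}
The function $\nu$ is continuous, concave and strictly increasing, with $\nu(0)=1/2$. For $b>1$,
\[
\frac{\log b}{2\pi}\le\nu(b)\le\frac{\log b}{2\pi}+\sqrt{\frac{\log b}{\pi}}+\frac52 .
\]
\end{theorem}

Let $b_*(s)=\nu^{-1}(s)$ for $s>1/2$, and $b_*(s)=0$ otherwise. Inverting the bounds in Theorem~\ref{thm:nu} gives $\log b_*(s)=2\pi s+O(\sqrt s)$. Together with Theorem~\ref{thm:main}, this proves the following.

\begin{corollary}\label{cor}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold, let $f\in\cH$, and define
\[
A_*(s)=\frac1{2s+1}\max\Big\{\frac s\lambda,\ \frac{b_*(s)}m\Big\}.
\]
F-SGD attains the minimax rate if $A>A_*(s)$, and misses it by a power of $n$ if $A<A_*(s)$. For a fixed design, as $s\to\infty$,
\[
A_*(s)=\exp\big(2\pi s+O(\sqrt s)\big).
\]
If $A$ is also fixed, the convergence exponent $2\theta/(2s+1)$ is asymptotic to $(\log s)/(2\pi s)$.
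\end{corollary}

\begin{remark}
The edge exponent depends on the height of the density at the edge and not on the width of the gap. Removing an arbitrarily short interval from a uniform design therefore changes the required size of $A$ from a constant to $e^{2\pi s(1+o(1))}$.
\end{remark}

\subsection{Densities That Approach Zero}

One might expect a region with few observations to be easier than a region with none. For F-SGD the opposite is true.

\begin{theorem}\label{thm:soft}
Suppose Assumptions~\ref{a1} and~2$'$ hold. Let $0<\gamma_i\le A/i$ for some $A$, and let $J_i$ be any nondecreasing sequence tending to infinity. Then for every $f\in\cF$ and every $\eta>0$,
\[
\limsup_{n\to\infty}n^\eta e_n=\infty .
\]
\end{theorem}

In particular, among bounded univariate densities that are positive almost everywhere, a positive lower bound is necessary for the learning rate $A/i$ to give any polynomial rate.

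\subsection{Comparisons with Prior Results}

Table~\ref{tab} places the results next to the guarantee of \citet{ck}. Their Theorem 4.6 allows every bounded density, but uses a more slowly decaying learning rate, so it is consistent with Theorem~\ref{thm:soft}. For designs with gaps, Theorem~\ref{thm:main} raises their exponent to the minimax one. The estimator and its storage and time costs are unchanged.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
Covariate density & Constant $A$ & MSE & Reference\\
\midrule
Bounded below by $C_1$ & $A\ge2/C_1$ & $O(n^{-2s/(2s+1)})$ & \citet{ck}\\
Support with gaps & $A>A_*(s)$ & $\asymp n^{-2s/(2s+1)}$ & Theorem~\ref{thm:main}(i)\\
Support with gaps & $A<A_*(s)$ & $n^{-2\theta/(2s+1)+o(1)}$, $\theta<s$ & Theorem~\ref{thm:main}(ii)\\
Approaching zero & any & no polynomial rate & Theorem~\ref{thm:soft}\\
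\bottomrule
\end{tabular}
\caption{F-SGD with learning rate $A/i$, for $f\in\cH$ and fixed $p$. The first row also requires $B$ to be small enough.}\label{tab}
\end{table}

It is classical that the learning rate $A/i$ has a threshold set by the smallest curvature \citep{chung}. The term $a\lambda$ is of this kind. The term $\nu(am)$ arises from the interaction between the edge and the changing basis, and to our knowledge it is new. It is absent from analyses of the last iterate with a fixed feature map, such as the lower bounds of \citet{ge} and the optimal schedules of \citet{li}.

With a fixed basis and a uniform design on an interval, the mean recursion of F-SGD is a damped form of the extrapolation method of \citet{gerchberg} and \citet{papoulis}. Its Gram matrix is well studied in the theory of Fourier extension \citep{adcock}. Our proof of Theorem~\ref{thm:nu} uses the known diagonalization of $T$ by Meixner--Pollaczek polynomials \citep{rosenblum,castrigiano}.

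\section{Two Numerical Experiments Revisited}\label{sec:exp}

\subsection{Uniform Covariates on a Subinterval}

\citet[Section 5.2]{ck} take $X$ uniform on $[1/4,3/4]$, $A=3$, $B=0.8$ and $s=2$. The regression function is the fourth Bernoulli polynomial. Its Fourier coefficients decay like $j^{-4}$, so $s=3$ is also a valid smoothness level.

\begin{proposition}\label{prop:1}
We have $\nu(30)>2$ and $\nu(42)<2.51$. Consequently, in this experiment $e_n\asymp n^{-4/5}$. If $s=2$ is replaced by $s=3$ and nothing else is changed, then $e_n\gtrsim n^{-0.72}$.
\end{proposition}

The slope they observed is therefore the true rate. However, giving the algorithm better information about the smoothness makes it polynomially slower, although the minimax rate improves to $n^{-6/7}$.

\subsection{Moving-Average Covariates}

\citet[Section 5.1]{ck} also take $X^{(k)}=(U^{(k-1)}+U^{(k)})/2$, where $U^{(1)},\dots,U^{(p)}$ are independent and uniform on $[0,1]$, and $U^{(0)}=U^{(p)}$.

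\begin{proposition}\label{prop:2}
For $p\ge3$, this design satisfies Assumption~2$'$. Hence no choice of $A$, $B$ and $s$ in \eqref{sched} gives a polynomial rate.
\end{proposition}

The minimax slope seen in that experiment cannot persist as $n\to\infty$.

\section{Discussion and Conclusion}\label{sec:disc}

The guarantees for F-SGD extend to supports with gaps at the price of a learning-rate constant that is exponential in the smoothness. They do not extend to densities that approach zero. On a design with gaps, a fixed $A$ gives the minimax rate only for a bounded range of $s$, even when $s$ is known. This is relevant to adaptive methods that tune only $J_i$.

Our lower bounds concern learning rates of order $1/i$, and are not limits on all online estimators. We have not identified the subpolynomial factor at $A=A_*(s)$ or the dependence of the constants on $p$. The corresponding exponents for other bases and for supports that are not products also remain to be found.

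\section{Proofs}\label{sec:proofs}

We first prove four lemmas and then the results above. Let $H_J=P_JH$, and let $\Lambda$ be the norm of $H$. For $u,v\in\cF$,
\begin{equation}\label{basic}
\langle H_Ju,v\rangle=\langle H_Ju,H_Jv\rangle_2,\qquad \|H_Ju\|_2\le\sqrt\Lambda\|u\|,\qquad \|u\|\le\sqrt\Lambda\|u\|_2 .
\end{equation}
Thus $H_J$ is symmetric with $0\le H_J\le\Lambda$, both on $(\cF,\|\cdot\|)$ and on $(V_J,\|\cdot\|_2)$. Define
\[
R_{n,i}=(I-\gamma_nH_{J_n})\cdots(I-\gamma_{i+1}H_{J_{i+1}}),\qquad
M_{n,i}=\sup_{u\in V_{J_i},\,\|u\|_2=1}\|R_{n,i}u\|,
\]
with $R_{n,n}=I$. The $l$th factor is a contraction in both senses once $\gamma_l\Lambda\le1$. So the maps $R_{n,i}$ are uniformly bounded in $\|\cdot\|$ on $\cF$, and in $\|\cdot\|_2$ on $V_{J_i}$.

\subsection{Four Lemmas}

The first lemma reduces the MSE to these deterministic maps.

\begin{lemma}\label{lem:dec}
Suppose Assumption~\ref{a1} holds and the marginal densities are bounded.
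\begin{enumerate}
\item[(a)] For any $\gamma_i>0$ and nondecreasing $J_i$, any $1\le i\le n$, and any $w\in\cF$ with $\|w\|=1$,
\[
e_n\ge\sigma_0^2\gamma_i^2\|R_{n,i}H_{J_i}w\|^2 .
\]
Also, for each $i$ and $u\in V_{J_i}$ there is $C_{i,u}$ with $\|R_{n,i}u\|^2\le C_{i,u}e_n$ for all $n\ge i$.
\item[(b)] Under \eqref{sched}, $e_n\gtrsim n^{-2s\beta}$ for large $n$, and
\[
e_n\le\|R_{n,0}f\|^2+C(\sigma^2+\|f\|^2)\sum_{i=1}^ni^{-1-2s\beta}M_{n,i}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\langle\cK_i,v\rangle_2=v(\bX_i)$ for $v\in V_{J_i}$, we have $\EE[w(\bX_i)\cK_i]=H_{J_i}w$. Hence
\[
\xi_i=\big(Y_i-\hat f_{i-1}(\bX_i)\big)\cK_i+H_{J_i}(\hat f_{i-1}-f)\in V_{J_i}
\]
are martingale differences, and $\hat f_i-f=(I-\gamma_iH_{J_i})(\hat f_{i-1}-f)+\gamma_i\xi_i$. It follows that
\begin{equation}\label{exact}
e_n=\|R_{n,0}f\|^2+\sum_{i=1}^n\gamma_i^2\,\EE\|R_{n,i}\xi_i\|^2\ge\sigma_0^2\sum_{i=1}^n\gamma_i^2\,\EE\|R_{n,i}\cK_i\|^2 .
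\end{equation}
For the inequality, condition on $\bX_i$ and the past; then $\xi_i$ is $\varepsilon_i\cK_i$ plus a fixed function.

The first claim in (a) follows from \eqref{exact} and the Cauchy--Schwarz inequality applied to $\EE[w(\bX_i)R_{n,i}\cK_i]$. For the second, write $u=H_{J_i}w+u'$ with $w,u'\in V_{J_i}$ and $H_{J_i}u'=0$. Then $\|u'\|=0$, so $\|R_{n,i}u'\|=0$, and the first claim applies after rescaling $w$.

For (b), note that $J_i\le\|\cK_i\|_2^2\le1+2pJ_i$. If $\Sigma$ is the matrix of $H_{J_i}$ on $V_{J_i}$, then
\[
\EE\|\cK_i\|^2=\tr\Sigma^2\ge\frac{(\tr\Sigma)^2}{1+pJ_i}\ge\frac{J_i^2}{1+pJ_i}.
\]
For large $n$ and $n/2\le i\le n$, we have $\|R_{n,i}u\|\ge\prod_{l=i+1}^n(1-\gamma_l\Lambda)\|u\|\gtrsim\|u\|$. So \eqref{exact} gives $e_n\gtrsim J_n/n\asymp n^{-2s\beta}$.

Finally, $\gamma_i^2\EE\|\xi_i\|_2^2\le Ci^{-1-2s\beta}(\sigma^2+e_{i-1})$. This gives $e_i\le e_{i-1}+Ci^{-1-2s\beta}(\sigma^2+e_{i-1})$, and so $\sup_ie_i\le C(\sigma^2+\|f\|^2)$. Substituting both bounds in \eqref{exact} completes the proof.
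\end{proof}

\begin{lemma}\label{lem:ground}
Fix $b>0$, and let $\chi$ be a real unit eigenvector of $N+bT$ with eigenvalue $\nu(b)$. As $\delta\downarrow0$,
\[
\big|e^{-\delta N}(I-\delta bT)\chi-e^{-\delta\nu(b)}\chi\big|=O(\delta^{3/2}).
\]
\end{lemma}

\begin{proof}
We have $N\chi=\nu(b)\chi-bT\chi\in\ell^2$, so $\chi\in\ell^1$. Split $(T\chi)_r=\sum_lT_{rl}\chi_l$ at $l=r/2$. In the lower part $|T_{rl}|\le C/(r+1)$, and in the upper part $\chi$ has $\ell^2$ norm at most $C/(r+1)$. Thus $|(T\chi)_r|\le C/(r+1)$, and the eigenvalue equation gives $|\chi_r|\le C/(r+1)^2$. Summing separately over $r\le1/\delta$ and $r>1/\delta$, we obtain
\[
|(e^{-\delta N}-I+\delta N)\chi|\le C\delta^{3/2},\qquad |(e^{-\delta N}-I)T\chi|\le C\delta^{1/2}.
\]
These bounds and the eigenvalue equation prove the claim.
\end{proof}

For the next two lemmas, suppose Assumption~\ref{a2} holds. Each $u\in\cF$ has a unique representation $u=v_0+\sum_kv_k(x^{(k)})$ with $v_0\in\RR$ and $\int_{S_k}v_k=0$. Since $q$ is bounded above and below on the product $S$,
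\begin{equation}\label{equiv}
\|u\|^2\asymp v_0^2+\sum_k\int_{S_k}v_k^2 .
\end{equation}
Let $h_k$ be the integral of $qu$ over all coordinates except the $k$th. Then
\begin{equation}\label{H}
Hu=\sum_kh_k\big(x^{(k)}\big)-(p-1)\int qu,\qquad h_k=q_kv_k+\tilde h_k .
\end{equation}
Here $\tilde h_k$ is the corresponding integral of $q(u-v_k)$. It vanishes off $S_k$. On $S_k$ its supremum and Lipschitz constant are $O(\|u\|)$, because $u-v_k$ does not depend on $x^{(k)}$.

For $K\ge1$ put $\rho_K=\pi(2K+1)$. If $u\in V_{2K}$ and $y$ is an edge of $S_k$, define the sequence
\[
c_y^K(u)=\Big(\rho_K^{-r-1/2}(\pm1)^rv_k^{(r)}(y)\Big)_{r\ge0},
\]
with $+$ at left endpoints and $-$ at right endpoints. Let $c^K(u)$ be the concatenation of these sequences over all edges. The following lemma is the key step.

\begin{lemma}\label{lem:edge}
We have $\lambda>0$. For $u\in V_{2K}$ and $c=c^K(u)$, the following hold uniformly in $K$.
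\begin{enumerate}
\item[(a)] $|c|\le C\|u\|_2$.
\item[(b)] $\sqrt\lambda\,\|u\|\le\|H_{2K}u\|_2+C|c|+CK^{-1/2}\|u\|$.
\item[(c)] For $J\in\{2K-1,2K\}$ and every edge $y$,
\[
\big|c_y^K(H_Ju)-q_k(y)\,Tc_y\big|_\infty\le CK^{-1/2}\big(|c|+\|u\|\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho=\rho_K$ and $t_j=2\pi j/\rho$. Identify $[0,1]$ with the circle. Let $\hat h(j)=\int h(x)e^{-2\pi\ii jx}dx$, and let $\Pi$ be the projection onto frequencies $|j|\le K$. We use Hilbert's inequality $\sum_{r,l\ge0}x_rx_l/(r+l+1)\le\pi|x|^2$.

\emph{Part (a).} We have $|c_{y,r}|\le\rho^{-1/2}\sum_{|j|\le K}|\hat v_k(j)||t_j|^r$. For $|j|,|l|\le K$ we also have $1-|t_jt_l|\ge1-(|t_j|+|t_l|)/2$. Summing over $r$ gives
\[
|c_y|^2\le\frac1\pi\sum_{|j|,|l|\le K}\frac{|\hat v_k(j)||\hat v_k(l)|}{(K-|j|)+(K-|l|)+1}\le2\|v_k\|_2^2\le C\|u\|_2^2 .
\]

\emph{Part (b).} The series $G_y(z)=\sum_rv_k^{(r)}(y)z^{-r-1}$ converges for $|z|>2\pi K$. For each interval $[y,y']$ of $S_k$,
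\begin{equation}\label{laplace}
\int_y^{y'}v_k(x)e^{-zx}dx=e^{-zy}G_y(z)-e^{-zy'}G_{y'}(z),
\end{equation}
as one checks on each exponential $e^{2\pi\ii jx}$. By convexity, $\sum_{j>K}t_j^{-d}\le(K+1/2)/(d-1)$ for $d\ge2$. Therefore
\[
\sum_{|j|>K}|G_y(2\pi\ii j)|^2\le\frac1\rho\sum_{r,l}|c_{y,r}c_{y,l}|\sum_{|j|>K}|t_j|^{-r-l-2}\le|c_y|^2 .
\]
With \eqref{laplace}, this gives $\|(I-\Pi)(\one_{S_k}v_k)\|_2\le C|c|$.

Let $\tilde u$ be the Lebesgue projection of $u$ onto $(\ker H)^\perp$. It has the least Lebesgue norm among additive functions that agree with $u$ on $S$. Comparing it with $v_0+\sum_k\one_{S_k}v_k$ and using \eqref{equiv}, we get $\|\tilde u\|_2\le C\|u\|$. This holds for all $u\in\cF$, so $\lambda>0$ and $\lambda\|\tilde u\|_2^2\le\|u\|^2$.

The function $\tilde u$ is orthogonal to every mean-zero function of $x^{(k)}$ supported off $S_k$. Its $k$th component is therefore constant off $S_k$. Hence $\tilde u$ is a constant plus $\sum_k\one_{S_k}(v_k+d_k)$, for numbers $|d_k|\le C\|\tilde u\|_2$. Terms with $S_k=[0,1]$ lie in $V_{2K}$, and $\|(I-\Pi)\one_{S_k}\|_2\le CK^{-1/2}$. It follows that $\|(I-P_{2K})\tilde u\|_2\le C|c|+CK^{-1/2}\|u\|$. Part (b) now follows from
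\[
\|u\|^2=\langle\tilde u,Hu\rangle_2\le\lambda^{-1/2}\|u\|\,\|H_{2K}u\|_2+\sqrt\Lambda\,\|u\|\,\|(I-P_{2K})\tilde u\|_2 .
\]

\emph{Part (c).} By \eqref{H}, the $k$th component of $H_Ju$ differs from $\Pi h_k$ by a constant and, when $J$ is odd, by a multiple of $\psi_{2K}$. Both coefficients are $O(\|u\|)$. They change each entry of $c_y^K$ by $O(K^{-1/2}\|u\|)$, so we may work with $\Pi h_k$.

Since $\Pi$ commutes with translations and reflections, we may assume that $y=0$ is the left endpoint of an interval $[0,\ell]$ of $S_k$, with $0<\ell<1$. Put
\[
D_r(h)=\rho^{-r}(\Pi h)^{(r)}(0)=\sum_{|j|\le K}(\ii t_j)^r\hat h(j).
\]
We must estimate $\rho^{-1/2}D_r(h_k)$ uniformly in $r$. Split
\[
h_k=q_k(0)\one_{[0,\ell]}v_k+\big(q_k-q_k(0)\one_{[0,\ell]}\big)v_k+\tilde h_k .
\]

Let $d(x)$ be the distance from $x$ to $0$ on the circle. The sequence $(t_j^r)_{|j|\le K}$, extended by zero, has total variation at most $4$. Summation by parts gives $|\sum_jt_j^re^{-2\pi\ii jx}|\le C/d(x)$. The second term of the split is bounded by $Cd(x)|v_k(x)|\one_{S_k}(x)$, so it contributes $O(\|u\|)$ to $D_r$.

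The third term has supremum and total variation $O(\|u\|)$, so its $j$th Fourier coefficient is $O(\|u\|/|j|)$. For $r\ge1$, the bound $|t_j|^r\le|t_j|$ gives $D_r(\tilde h_k)=O(\|u\|)$. For $r=0$ the same bound holds, since the Fourier partial sum differs from the Fej\'er mean by $O(\|u\|)$.

For the first term, let $F(z)=\int_0^\ell v_k(x)e^{-zx}dx$. The function $(1-e^{-z})^{-1}$ has residue $1$ at each point $2\pi\ii j$. By the residue theorem and \eqref{laplace}, with $z=\rho e^{\ii\varphi}$,
\begin{equation}\label{contour}
\rho^{-1/2}D_r\big(\one_{[0,\ell]}v_k\big)
=\frac{\rho^{-r-1/2}}{2\pi\ii}\oint_{|z|=\rho}\frac{z^rF(z)}{1-e^{-z}}\,dz
=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii r\varphi}\,\frac{g_0(\varphi)-e^{-z\ell}g_\ell(\varphi)}{1-e^{-z}}\,d\varphi ,
\end{equation}
where $g_x(\varphi)=\rho^{-1/2}zG_x(z)$. In particular $g_0(\varphi)=\sum_lc_{y,l}e^{-\ii l\varphi}$, and both $g_0$ and $g_\ell$ have $L^2(d\varphi)$ norm $O(|c|)$.

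The contour stays at distance at least $\pi$ from the zeros of $1-e^{-z}$. So $|1-e^{-z}|\gtrsim\max\{1,|e^{-z}|\}$ on it, and
\[
\Big|\frac1{1-e^{-z}}-\one\{\cos\varphi>0\}\Big|+\Big|\frac{e^{-z\ell}}{1-e^{-z}}\Big|\le Ce^{-\min\{\ell,1-\ell\}\rho|\cos\varphi|}.
\]
The right side has $L^2(d\varphi)$ norm $O(\rho^{-1/2})$. By Cauchy--Schwarz, \eqref{contour} equals $(Tc_y)_r+O(K^{-1/2}|c|)$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:prop}
For each $\theta'<\theta$, there is $C$ such that $M_{n,i}\le C(i/n)^{\beta\theta'}$ for all $1\le i\le n$. If $\nu(am)<a\lambda$, this also holds for $\theta'=\theta$.
\end{lemma}

\begin{proof}
Write $\nu=\nu(am)$ and $\kappa=\min\{1/3,s\}$. For large $K$, let $n_K$ be the last index with $J_i=2K$. Then $n_K=((2K+1)/B)^{1/\beta}+O(1)$. With $\delta=\delta_K=\log(\rho_{K+1}/\rho_K)\asymp1/K$, we have
\begin{equation}\label{block}
\sum_{n_K<i\le n_{K+1}}\gamma_i=a\delta+O(K^{-1-2s}).
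\end{equation}
Fix a large $K_0$ and $u\in V_{2K_0}$. For $K\ge K_0$ put
\[
U_K=R_{n_K,n_{K_0}}u,\qquad c^K=c^K(U_K),\qquad W_K=|c^K|+\|U_K\| .
\]
No constant below depends on $K$, $K_0$ or $u$.

\emph{Step 1: the edge recursion.} By \eqref{basic}, the iterates within a block stay at $\|\cdot\|$-distance $O(\delta\|U_K\|)$ from $U_K$. Hence
\begin{equation}\label{euler}
U_{K+1}=U_K-\sum_{n_K<i\le n_{K+1}}\gamma_iH_{J_i}U_K+E,\qquad E\in V_{2K+2},\quad\|E\|_2\le C\delta^2\|U_K\| .
\end{equation}
Fix an edge $y$, and put $b=aq_k(y)\ge am$. By definition, $\bar c:=c_y^{K+1}(U_K)=e^{-\delta N}c_y^K$. Apply $c_y^{K+1}$ to \eqref{euler}, and use \eqref{block} and Lemma~\ref{lem:edge}(a),(c) at level $K+1$. This gives
\begin{equation}\label{jet}
c_y^{K+1}=(I-\delta bT)e^{-\delta N}c_y^K+\delta\zeta,
\end{equation}
with $|\zeta|\le CW_K$ and $|\zeta|_\infty\le CK^{-\min\{1/2,2s\}}W_K$. Splitting the coordinates at $r=K$, we obtain
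\begin{equation}\label{zeta}
|N^{-1/2}\zeta|^2\le C|\zeta|_\infty^2\log K+|\zeta|^2/K\le CK^{-2\kappa}W_K^2 .
\end{equation}

Let $Q=\bar c\cdot(N+bT)\bar c$, so that $Q\ge\nu|\bar c|^2$. Since $e^{2\delta N}\ge I+2\delta N$, we have $|\bar c|^2\le|c_y^K|^2-2\delta\,\bar c\cdot N\bar c$. Squaring \eqref{jet} therefore gives
\[
|c_y^{K+1}|^2\le|c_y^K|^2-2\delta Q+2\delta\,\bar c\cdot\zeta+C\delta^2W_K^2 .
\]
By \eqref{zeta}, $|\bar c\cdot\zeta|\le Q^{1/2}|N^{-1/2}\zeta|\le K^{-\kappa}(Q+CW_K^2)$. By \eqref{jet}, $|\bar c|^2=|c_y^{K+1}|^2+O(\delta W_K^2)$. Thus $(1+2\delta\nu)|c_y^{K+1}|^2\le|c_y^K|^2+CK^{-1-\kappa}W_K^2$. Summing over edges,
\begin{equation}\label{rec1}
|c^{K+1}|^2\le e^{-2\nu\delta}|c^K|^2+CK^{-1-\kappa}W_K^2 .
\end{equation}

\emph{Step 2: the interior recursion.} Within the block, $\langle H_{J_i}U_K,U_K\rangle\ge\|H_{2K}U_K\|_2^2$ by \eqref{basic}. Square \eqref{euler} in the norm $\|\cdot\|$ and apply Lemma~\ref{lem:edge}(b). For each $\eta>0$ and all large $K$, this gives
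\begin{equation}\label{rec2}
\|U_{K+1}\|^2\le e^{-2(a\lambda-\eta)\delta}\|U_K\|^2+C_\eta\delta|c^K|^2 .
\end{equation}

\emph{Step 3: solving the recursions.} Let $Z_K=|c^K|^2+(\eta/C_\eta)\|U_K\|^2$. By \eqref{rec1} and \eqref{rec2}, there is $K_\eta$ such that $Z_{K+1}\le e^{-2(\theta-2\eta)\delta}Z_K$ for $K\ge K_\eta$. The $\delta_K$ telescope. Using Lemma~\ref{lem:edge}(a) at $K_0\ge K_\eta$, we get
\begin{equation}\label{W1}
W_K\le C'_\eta(K_0/K)^{\theta-2\eta}\|u\|_2 .
\end{equation}
Suppose now that $\nu<a\lambda$, and fix $\eta<\min\{\kappa/4,a\lambda-\nu\}$. Multiply \eqref{rec1} by $\rho_{K+1}^{2\nu}$ and sum, using \eqref{W1}. The result is
\[
K^{2\nu}|c^K|^2\le C\|u\|_2^2\Big(K_0^{2\nu}+K_0^{2\nu-4\eta}\sum_{L\ge K_0}L^{-1-\kappa+4\eta}\Big)\le CK_0^{2\nu}\|u\|_2^2 .
\]
Insert this in \eqref{rec2} and sum again. Since $a\lambda-\eta>\nu$, we obtain
\begin{equation}\label{W2}
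W_K\le C(K_0/K)^\nu\|u\|_2 .
\end{equation}

For general $i\le n$, let $K_0\ge K_\eta$ be least with $n_{K_0}\ge i$. Then $n_{K_0}\le Ci$. The steps before $n_{K_0}$ are uniformly bounded in $\|\cdot\|_2$, and those in a final incomplete block are uniformly bounded in $\|\cdot\|$. Since $n_K\asymp K^{1/\beta}$, the lemma follows from \eqref{W1} and \eqref{W2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Upper bounds]
Take $\theta'\ne s$ for which Lemma~\ref{lem:prop} holds. Let $g=\tau+\sum_kg_k\in\cH$ and $\Gamma^2=\tau^2+\sum_k\|g_k\|_s^2$. Let $L_i$ be the largest power of two not exceeding $J_i$, with $L_i=0$ if $J_i=0$. Put $g^{[i]}=P_{L_i}g$ for $i\ge1$, and $g^{[0]}=0$. Telescoping gives
\[
R_{n,0}g=g-g^{[n]}+\sum_{i=1}^nR_{n,i}\Big(g^{[i]}-g^{[i-1]}-\gamma_iH_{J_i}\big(g-g^{[i-1]}\big)\Big).
\]
The $i$th bracket lies in $V_{J_i}$. We have $\|g-g^{[i-1]}\|_2\le C\Gamma i^{-s\beta}$, and $g^{[i]}$ changes $O(1)$ times in each range $2^l\le i<2^{l+1}$. So the Lebesgue norms of the brackets in that range sum to at most $C\Gamma2^{-ls\beta}$. By Lemma~\ref{lem:prop},
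\[
\|R_{n,0}g\|\le C\Gamma\sum_{2^l\le n}2^{-ls\beta}(2^l/n)^{\beta\theta'}\le C\Gamma n^{-\beta\min\{s,\theta'\}} .
\]
Also $\|R_{n,0}(f-g)\|\le C\|f-g\|$. Lemmas~\ref{lem:dec}(b) and~\ref{lem:prop} now give
\[
e_n\le C\|f-g\|^2+C(\sigma^2+\|f\|^2+\Gamma^2)\,n^{-2\beta\min\{s,\theta'\}} .
\]
For (i), choose $\theta'\in(s,\theta)$ and use $\tau^2\le C(\|f\|^2+\|f-g\|^2+\sum_k\|g_k\|_s^2)$. For (ii), take $g=f$ and let $\theta'\uparrow\theta$, or take $\theta'=\theta$ when $\nu(am)<\min\{s,a\lambda\}$.
\end{proof}

The lower bound in (i) is in Lemma~\ref{lem:dec}(b). For (ii) we treat two cases, writing $\nu=\nu(am)$.

\begin{proof}[Lower bound when $\nu<a\lambda$]
We use the notation of the proof of Lemma~\ref{lem:prop}. Choose an edge $y$ with $q_k(y)=m$, and let $\chi$ be as in Lemma~\ref{lem:ground} with $b=am$. Put $\alpha_K=\chi\cdot c_y^K$. Since $|N^{1/2}\chi|<\infty$, that lemma, \eqref{jet} and \eqref{zeta} give
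\[
\alpha_{K+1}=e^{-\nu\delta}\alpha_K+O(K^{-1-\kappa}W_K).
\]
Summing with \eqref{W2},
\begin{equation}\label{alpha}
\big|(\rho_K/\rho_{K_0})^\nu\alpha_K-\alpha_{K_0}\big|\le CK_0^{-\kappa}\|u\|_2 .
\end{equation}

We now choose $u$. The function $\Phi(z)=\sum_r\chi_rz^r$ is analytic in the unit disc, continuous on its closure, and not identically zero. With $t_j=2\pi j/\rho_{K_0}$ and the sign used in the definition of $c_y$, set
\[
u(\bx)=\rho_{K_0}^{-1/2}\sum_{|j|\le K_0}\overline{\Phi(\ii t_j)}\,e^{\pm2\pi\ii j(x^{(k)}-y)} .
\]
This is a real function in $V_{2K_0}$. Direct substitution gives $\alpha_{K_0}=\|u\|_2^2+O(K_0^{-1/2})$, where the error comes from centering on $S_k$. Moreover,
\[
\|u\|_2^2\longrightarrow\frac1{2\pi}\int_{-1}^1|\Phi(\ii t)|^2dt>0\qquad\text{as }K_0\to\infty .
\]
Fix $K_0$ large enough. Then \eqref{alpha} gives $\alpha_K\gtrsim K^{-\nu}$, while \eqref{W2} gives $|c^K|\lesssim K^{-\nu}$.

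It remains to pass from $\alpha_K$ to $\|U_K\|$. The map $\mathcal Ec=\sum_rc_rx^r/r!$ from $\ell^2$ to $L^2[0,1]$ is bounded and injective, so its adjoint has dense range. By Taylor's formula, $\|\mathcal Ec_y^K\|_2^2$ is the integral of $v_k^2$, for the function $U_K$, over the interval of length $1/\rho_K$ on the inner side of $y$. For large $K$, this is at most $C\|U_K\|^2$ by \eqref{equiv}. Approximating $\chi$ within $\eta$ by a vector in the range of $\mathcal E^*$, we get
\[
\alpha_K\le\eta|c^K|+C_\eta\|U_K\| .
\]
A small $\eta$ gives $\|U_K\|\gtrsim K^{-\nu}$. The sequence $\|R_{n,n_{K_0}}u\|$ is nonincreasing in $n$, so Lemma~\ref{lem:dec}(a) yields $e_n\gtrsim n^{-2\beta\nu}$.
\end{proof}

\begin{proof}[Lower bound when $a\lambda\le\nu$]
We first show that for each large $L$ there is $w\in\cF$ with
\begin{equation}\label{quasi}
\|w\|=1,\qquad\|(H_J-\lambda)w\|\le CL^{-1/4}\quad\text{for all }J\ge L .
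\end{equation}
We use the fact that if the components of $Hw$ have total variation at most $\upsilon$, then $\|(H-H_J)w\|\le C\upsilon J^{-1/2}$.

Suppose $q_k(x_0)=\lambda$ for some $k$ and $x_0\in S_k$. Let $w$ be the normalized indicator, in the $k$th coordinate, of an interval in $S_k$ of length $L^{-1/2}$ containing $x_0$. In \eqref{H}, $h_k=q_kw$, and the other terms have supremum and variation $O(L^{-1/4})$. Hence $\|(H-\lambda)w\|\le CL^{-1/4}$ and $\upsilon\le CL^{1/4}$, which gives \eqref{quasi}.

Otherwise each $(q_k-\lambda)^{-1}$ is Lipschitz on $S_k$. Since $\lambda>0$ lies in the spectrum of $H$, there is a sequence of functions $u$ with $\|u\|=1$ and $\|(H-\lambda)u\|\to0$. By \eqref{equiv} and \eqref{H}, $(q_k-\lambda)v_k+\tilde h_k$ is within $o(1)$ of a bounded constant in $L^2(S_k)$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $\|\cdot\|$ to a function $w$ whose components are Lipschitz on the $S_k$. Then $\|(H-\lambda)w\|=0$ and $\upsilon<\infty$, which again gives \eqref{quasi}.

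Fix $\eta\in(0,1/8)$. Let $i=\lceil n^{8\eta}\rceil$, and take $w$ from \eqref{quasi} with $L=J_i$. For $i\le l\le n$, put $u_l=R_{l,i}H_{J_i}w$ and $\alpha_l=\langle w,u_l\rangle$. Then $\alpha_i=\lambda+o(1)$. Since $H_{J_l}$ is symmetric,
\[
\alpha_l=(1-\gamma_l\lambda)\alpha_{l-1}+O\big(\gamma_lJ_i^{-1/4}\|u_{l-1}\|\big).
\]
Here $\beta\theta=A\lambda$, so Lemma~\ref{lem:prop} gives $\|u_l\|\le C_\eta(i/l)^{A\lambda-\beta\eta}$. Let $\pi_l=\prod_{j=i+1}^l(1-\gamma_j\lambda)\asymp(i/l)^{A\lambda}$. Dividing by $\pi_l$ and summing,
\[
|\alpha_n/\pi_n-\alpha_i|\le C_\eta\,i^{-\beta/4}n^{\beta\eta}\longrightarrow0 .
\]
By Lemma~\ref{lem:dec}(a), $e_n\ge\sigma_0^2\gamma_i^2\alpha_n^2\gtrsim n^{-2\beta\theta-16\eta}$ for large $n$. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Proofs of the Remaining Results}

For $c\in\ell^2$ put $g(z)=\sum_rc_rz^r$. Then $c\cdot Tc$ is the integral of $|g|^2/(2\pi)$ over the right half of the unit circle. We use that $\operatorname{Re}\arctan z$ is bounded in the disc, and equals $\pi/4$ on the right half of the circle and $-\pi/4$ on the left half.

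\begin{proof}[Proof of Theorem~\ref{thm:nu}]
The function $\nu$ is an infimum of affine functions with slopes in $[0,1]$. It is therefore continuous, concave and nondecreasing, and $\nu(0)=1/2$. The lower bound below shows that it is unbounded, so it is strictly increasing.

\emph{Upper bound.} Let $\omega=(\log b)/(2\pi)$ and $k=\lceil\sqrt{\omega/2}\,\rceil$. Take $g(z)=(1+z^2)^ke^{-2\omega\arctan z}$, which has bounded derivative in the disc. At $z=e^{\ii\varphi}$,
\[
|g|^2=|2\cos\varphi|^{2k}e^{-\pi\omega\operatorname{sign}(\cos\varphi)},\qquad \operatorname{Re}\frac{zg'}g=k-\frac\omega{\cos\varphi}.
\]
Let $I_j=\int_0^{\pi/2}\cos^j\varphi\,d\varphi$. Since $\sum_rrc_r^2$ is the mean of $\operatorname{Re}(zg'\bar g)$ over the circle,
\[
\frac{c\cdot Tc}{|c|^2}=\frac1{1+b},\qquad\frac{c\cdot Nc}{|c|^2}=\frac12+k+\omega\tanh(\pi\omega)\frac{I_{2k-1}}{I_{2k}} .
\]
We have $I_{2k-1}/I_{2k}\le I_{2k-1}/I_{2k+1}=1+1/(2k)$. Hence $\nu(b)\le\omega+\sqrt{2\omega}+5/2$.

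\emph{Lower bound.} We first recall the diagonalization of $T$ \citep{rosenblum,castrigiano}, with a short verification. Define the Meixner--Pollaczek polynomials by
\[
\Psi(z,\omega)=\sum_r\mathsf p_r(\omega)z^r=(1+z^2)^{-1/2}e^{2\omega\arctan z}.
\]
For $|x|<\pi/2$ we have $\int_\RR e^{2x\omega}\sech(\pi\omega)\,d\omega=\sec x$. By integration by parts, inserting a factor $\tanh(\pi\omega)$ multiplies this integral by $2x/\pi$. Take $x=\arctan z+\arctan z'$ for small real $z,z'$. Then
\begin{align*}
\int\Psi(z,\omega)\Psi(z',\omega)\sech(\pi\omega)\,d\omega&=\frac1{1-zz'},\\
\int\frac{\Psi(z,\omega)\Psi(z',\omega)}{1+e^{-2\pi\omega}}\sech(\pi\omega)\,d\omega&=\frac{1/2+x/\pi}{1-zz'}=\sum_{r,l}T_{rl}z^r(z')^l .
\end{align*}
So the $\mathsf p_r$ are orthonormal for the weight $\sech(\pi\omega)$. They are complete because the weight has exponential tails. If $\Omega$ denotes multiplication by $\omega$ in this basis, then $T=(1+e^{-2\pi\Omega})^{-1}$.

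Differentiating $\Psi$ in $z$ gives $2\omega\mathsf p_r=(r+1)\mathsf p_{r+1}+r\mathsf p_{r-1}$. For finitely supported $c$, and hence on the domain of $N$,
\[
|\Omega c|^2\le\frac12\sum_r\big((r+1)^2+r^2\big)c_r^2\le\big|(N+\tfrac14)c\big|^2 .
\]
The square root is operator monotone, so $|\Omega|\le N+1/4$ as quadratic forms. Therefore
\[
\nu(b)+\frac14\ge\inf_\omega\Big(|\omega|+\frac b2e^{-2\pi|\omega|}\Big)\ge\frac{1+\log(\pi b)}{2\pi}.
\]
Since $(1+\log\pi)/(2\pi)>1/4$, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Suppose that $e_n=O(n^{-2\eta})$ for some $\eta>0$. Fix $0<\mu<\min\{\eta/A,\Lambda\}$, and let $d=\dim\ker H$. For some $k$, the set $\{q_k<\mu/2\}$ has positive measure. Take a $(d+1)$-dimensional space of square-integrable functions of $x^{(k)}$ supported on this set, and project it onto $V_{J_i}$. For a large fixed $i$, the image $\mathcal U$ has dimension $d+1$ and satisfies $\|u\|^2\le\mu\|u\|_2^2$. We may also assume $\gamma_n\Lambda<1$ for $n>i$.

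For $u\in\mathcal U$, put $u_n=R_{n,i}u$. Lemma~\ref{lem:dec}(a) gives $\|u_n\|=O(n^{-\eta})$, and then \eqref{basic} gives $\|u_n-u_{n-1}\|_2=O(n^{-1-\eta})$. So $u_n$ has a limit $u_\infty\in\ker H$, and $\|u_n-u_\infty\|_2=O(n^{-\eta})$. The map $u\mapsto u_\infty$ is linear and $\dim\mathcal U>d$. Hence some $u\ne0$ has $u_\infty=0$, and for it $\|u_n\|_2=O(n^{-\eta})$.

On the other hand, $\|u_{n-1}\|^2/\|u_{n-1}\|_2^2$ is the mean of the normalized spectral measure of $H_{J_n}$ on $(V_{J_n},\|\cdot\|_2)$ at $u_{n-1}$. Step $n$ reweights this measure by the decreasing function $(1-\gamma_nx)^2$, which cannot increase the mean. So the ratio stays at most $\mu$. By Jensen's inequality, $\|u_n\|_2\ge(1-\gamma_n\mu)\|u_{n-1}\|_2$. Thus $\|u_n\|_2$ is at least a positive multiple of $n^{-A\mu}$, which contradicts $A\mu<\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
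Here $m=\lambda=2$, so $am=a\lambda$ equals $30$ for $s=2$ and $42$ for $s=3$. By Theorem~\ref{thm:main}, it suffices to prove the two bounds on $\nu$.

The vector $c=(1,-2,2,-1,0,\dots)$ has $|c|^2=10$, $c\cdot Nc=20$ and $c\cdot Tc=5-46/(3\pi)<0.12$. Hence $\nu(42)<2.51$, and $2\nu(42)/7<0.72$.

For the other bound, every $c$ satisfies
\begin{equation}\label{bs}
c\cdot(N+30T)c-2|c|^2\ge c\cdot(\tfrac32+30T)c-(3c_0^2+2c_1^2+c_2^2).
\end{equation}
Let $t=(\log21)/\pi<0.97$, and let $d$ be the coefficient sequence of $e^{t\arctan z}g(z)$. The squared modulus of $e^{t\arctan z}$ is $21^{1/2}$ on the right half of the circle and $21^{-1/2}$ on the left half. This Szeg\H{o} factorization gives
\[
c\cdot(\tfrac32+30T)c=\tfrac32\sqrt{21}\,|d|^2\ge6.87\,|d|^2 .
\]
Also $c_0=d_0$, $c_1=d_1-td_0$ and $c_2=d_2-td_1+t^2d_0/2$. So $3c_0^2+2c_1^2+c_2^2$ is at most the quadratic form in $(|d_0|,|d_1|,|d_2|)$ with matrix
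\[
\begin{pmatrix}5.11&2.40&0.48\\2.40&2.95&0.97\\0.48&0.97&1\end{pmatrix}.
\]
This positive matrix maps $(15,10,3)$ to $(102.09,68.41,19.9)$, which is entrywise less than $6.85\,(15,10,3)$. Its largest eigenvalue is therefore at most $6.85$. The right side of \eqref{bs} is thus positive for $c\ne0$. Since the minimum in \eqref{nu} is attained, $\nu(30)>2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Each marginal density is $4\min\{x,1-x\}$, which is bounded and has infimum zero. Suppose $u=\tau+\sum_ku_k$ has $\|u\|=0$. Then $\tau+\sum_ku_k((t_{k-1}+t_k)/2)=0$ for almost every $t\in(0,1)^p$. Since $p\ge3$, only the $k$th term involves both $t_{k-1}$ and $t_k$. Applying $\partial_{t_{k-1}}\partial_{t_k}$ in the sense of distributions gives $u_k''=0$ on $(0,1)$. So $u$ is affine, and the null space is finite-dimensional. Theorem~\ref{thm:soft} now applies.
\end{proof}

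\end{document}
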